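\documentclass[10pt]{article}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\data}{\mathrm{data}}
\DeclareMathOperator{\Var}{Var}

\title{Conformal prediction of interventions\\under arbitrary treatment strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  This note shows that the outcome of an intervention can be predicted
  with the finite-sample validity of conformal prediction
  even when the treatments in the training data were chosen
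  by an unknown strategy that sees all earlier outcomes.
  For every causal graph with observed finite-valued treatments and covariates,
  we construct e-predictors and prediction intervals
  that are valid under all such strategies.
  Under overlap their regret is $O(1/N)$,
  with the constant of an oracle that weights by the true propensities.
  This constant involves the harmonic mean of the propensities.
  It cannot be improved for one batched strategy without being worsened for another,
  and even the rate $1/N$ is out of reach for predictors that ignore the order of the data.
\end{abstract}

\section{Introduction}

Vovk and Wang \cite{VW1} study the causal triangle $Z\to X\to Y$, $Z\to Y$.
From $N$ observations they compute an estimate $F_y$
of the probability $p_y$ that $Y=y$ after the intervention $X:=x$,
and they prove $\E(p_y/F_y)\le1$,
which yields valid e-prediction regions.
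Their proof lets each treatment depend on the earlier treatments and confounders,
but not on the earlier outcomes.
The case where it may depend on the whole past,
which they call the \emph{strong interpretation},
is left open \cite[Sect.~4]{VW1}.
This is the case of any physician or algorithm that learns from experience,
and their inequality fails in it (Sect.~\ref{subsec:failure}).

The known remedies either are conservative or need extra information.
In \cite[Sect.~7]{VW2}, prediction sets for the strong interpretation
are derived from confidence intervals,
at the cost of a safety margin of order $\sqrt{(\ln\ln N)/N}$.
Nair and Janson \cite{NJ} obtain exact conformal prediction from adaptively collected data
when the assignment algorithm is known.
Qiao et al.\ \cite{Qiao} control the long-run frequency of errors
using known or well-estimated propensities.
Weighted conformal prediction \cite{TBCR,LC} assumes independent observations,
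and its guarantee acquires an error term when the weights are estimated;
for finitely many groups this term is bounded sharply in \cite{BB}.

We show that neither a margin nor any knowledge of the strategy is needed.
Section~\ref{sec:setting} states the problem for a general causal graph,
possibly with several treatments.
In Sect.~\ref{sec:e} we extract from the data an exactly IID ``virtual trial''
of the intervention and turn it into a valid and efficient e-predictor.
In Sect.~\ref{sec:p} we use this e-predictor to obtain ordinary prediction intervals
with the same properties.
Section~\ref{sec:lower} gives matching lower bounds.
They show what the strong interpretation costs:
the arithmetic mean of the propensities is replaced by their harmonic mean.
The short proofs of validity are in the main text,
and the other proofs are in Appendix~\ref{app:proofs}.

\section{The strong setting}
\label{sec:setting}

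The data consists of $N$ \emph{rounds}.
In each round the variables of a known directed acyclic graph
are generated in a fixed causal order.
Some of them are \emph{treatments}.
The others, $V^1,\dots,V^d$, are \emph{stable}, and $V^d$ comes last of all.
The domain of $V^d$ is any standard Borel space,
and all other domains are finite.

A \emph{cell} of level $i$ consists of the index $i$
and a configuration of the parents of $V^i$.
Each cell $c$ of level $i$ has an unknown \emph{mechanism} $P_c$,
a probability measure on the domain of $V^i$.
Let $A_n(c)$ be the indicator that $c$ occurs in round $n$,
and write $V_n(c)$ for the value $V^i_n$ of $V^i$ in that round.
Our only assumption is that, when $c$ occurs,
$V_n(c)$ has distribution $P_c$ conditionally on everything generated before it.
The treatments are drawn from arbitrary Markov kernels
given everything generated before them;
these kernels form the \emph{strategy}.
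Notice that, conditionally on the first few rounds,
the remaining rounds obey the same model with another strategy.

Fix an \emph{intervention},
which sets each treatment to a given function of the earlier variables of its round.
A \emph{history} is a sequence $h=(v^1,\dots,v^k)$
of values of the first $|h|=k$ stable variables, $0\le k\le d$;
it is \emph{complete} if $k=d$.
Under the intervention, an incomplete history $h$ determines a cell $c(h)$ of level $|h|+1$.
Starting from the empty history $\varnothing$
and repeatedly appending a draw from $P_{c(h)}$,
we obtain a complete history whose distribution will be denoted by $\mu$
(this is the g-formula \cite{Robins}).
We write $\mu(h)$ for the probability of passing through $h$.
Incomplete histories with $\mu(h)=0$ will be ignored,
and sums over cells range over the set $\mathbf{C}$ of cells $c(h)$ of the remaining ones.
The \emph{label} $Y$ is a given measurable function of the complete history.
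We want to predict the label $Y_{N+1}$ of an independent draw from $\mu$.

The triangle is the case $V^1=Z$, $V^2=Y$.
The setting also covers dynamic treatment regimes
and the total reward in an episodic Markov decision process
with finitely many states, actions, and rewards.

\subsection*{Validity and regret}

A predictor may be randomized,
but it has no access to the mechanisms or to the strategy.
We consider two kinds.
\begin{itemize}
\item
  An \emph{e-predictor} for a measurable set $S$ of labels outputs a number $F>0$.
  In this case we put $p:=\mu(Y\in S)$ and $U:=p/F$.
\item
  A \emph{threshold predictor} at level $\epsilon\in(0,1)$, for a real-valued label,
  outputs $\hat q\in(-\infty,\infty]$ and predicts $Y_{N+1}\le\hat q$.
  In this case we put $U:=\mu(Y>\hat q)/\epsilon$.
  When discussing its efficiency we assume that $Y$ has no atoms under $\mu$,
  put $p:=\epsilon$, and let $S$ be a ray $(q,\infty)$ with $\mu(Y\in S)=\epsilon$.
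\end{itemize}
A predictor is \emph{valid} if $\E U\le1$ for all mechanisms and all strategies.
For a threshold predictor this says $\P(Y_{N+1}>\hat q)\le\epsilon$.

An oracle that knows $\mu$ achieves $U=1$.
We define the \emph{regret} by
\begin{equation}\label{eq:regret}
  R_N:=\E(1-U)+\E\phi(U),
\end{equation}
where $\phi(u):=u-1-\ln u$ for e-predictors
and $\phi(u):=(u-1)^2/2$ for threshold predictors.
In the first case $R_N=\E\ln(F/p)$ is the expected loss in the logarithm of the e-value.
In the second, the two terms measure overcoverage
and the fluctuation of the coverage given the data.

\subsection*{The benchmark}

Let $\FFF_n$ be generated by the first $n$ rounds,
and let $\rho_n(c):=\E(A_n(c)\mid\FFF_{n-1})$.
We say that there is \emph{$\kappa$-overlap}, where $\kappa>0$,
if $\rho_n(c)\ge\kappa$ a.s.\ for all $n$ and all $c\in\mathbf{C}$.
Overlap will never be needed for validity, and our predictors do not use $\kappa$.
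Put
\[
  g(h):=\mu(Y\in S\mid h),
  \qquad
  \psi_h(v):=g(h,v)-g(h),
  \qquad
  \psi_c:=\sum_{h:c(h)=c}\mu(h)\psi_h,
\]
and let $\|\cdot\|$ be the norm of $L^2(P_c)$.
The benchmark is
\begin{equation}\label{eq:H}
  H_N:=\sum_c\|\psi_c\|^2\,\frac1N\sum_{n=1}^N\E\frac{1}{\rho_n(c)}.
\end{equation}
It is the variance of the martingale sum
\begin{equation}\label{eq:D}
  D:=\frac{1}{\sqrt N}\sum_{n=1}^N\sum_c\frac{A_n(c)}{\rho_n(c)}\psi_c(V_n(c)).
\end{equation}
In the triangle, with propensities $\pi_n(z):=\P(X_n=x\mid\FFF_{n-1},Z_n=z)$,
\[
  H_N=\Var g(Z)+\sum_z\P(Z=z)\,g(z)(1-g(z))\,\frac1N\sum_{n=1}^N\E\frac{1}{\pi_n(z)},
\]
and $p+D/\sqrt N$ is the augmented inverse propensity weighted estimate \cite{RRZ,Hadad}
computed from the true propensities and the true regression function $g$.
For IID rounds, $H_N$ is the semiparametric efficiency bound for estimating $p$
(cf.\ \cite{Hahn}).

\section{Virtual trials and e-prediction}
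\label{sec:e}

A \emph{virtual trial} replays the data in chronological order.
Its parameters are the number $K$ of \emph{recruits},
the length $m\le N$ of the entry period,
and rates $s_1,\dots,s_d\in(0,1]$.
All its random choices are independent of the data and of each other.
\begin{enumerate}
\item
  Each of the recruits $1,\dots,K$ enters, with the empty history,
  at the start of a round chosen uniformly from $\{1,\dots,m\}$.
\item
  At the start of each round, every recruit that has entered
  and has an incomplete history $h$
  volunteers for the cell $c(h)$ with probability $s_{|h|+1}$.
\item
  For each cell $c$ that occurs in this round, say round $n$,
  the lowest-numbered volunteer for $c$ (if any) appends $V_n(c)$ to its history.
\end{enumerate}
A recruit is \emph{unfinished} if its history is incomplete after the last round.

Assembling artificial trajectories from logged observations is an old idea
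in offline evaluation; see, e.g., \cite{Li,Mandel}.
Here it is the recruits that wait for the observations,
and their slow volunteering is what will make the method efficient.

For the analysis only, we \emph{complete} the history $h$ of each unfinished recruit
by an independent draw from $\mu(\cdot\mid h)$.

\begin{lemma}\label{lem:trial}
  Under every strategy, the $K$ completed histories are IID with distribution $\mu$.
\end{lemma}

\begin{proof}
  Condition on the random numbers used for entering and volunteering.
  Take bounded measurable functions $f_1,\dots,f_K$ of a complete history
  and put $g_j(h):=\E_\mu(f_j\mid h)$.
  Let $h_j$ be the current history of recruit $j$ (empty before it enters),
  and follow $\prod_jg_j(h_j)$ as the variables are generated one at a time.
  When $V^i_n$ is generated, at most one history $h_j$ changes.
  The index $j$ is determined by the earlier variables,
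  and the conditional distribution of $V^i_n$ is $P_{c(h_j)}$.
  Since $\int g_j(h,v)P_{c(h)}(\mathrm{d}v)=g_j(h)$, the product is a martingale.
  Its initial value is $\prod_j\E_\mu f_j$,
  and its final value is the conditional expectation
  of the product of the $f_j$ at the completed histories.
\end{proof}

Let $T$ be the smallest $j$ such that recruit $j$ is unfinished or has its label in $S$,
with $T:=K+1$ if there is none.
Our e-predictor is
\begin{equation}\label{eq:F}
  F:=\frac{1}{\E(T\mid\data)},
\end{equation}
where the expectation is over the random choices of the trial with the parameters
\begin{equation}\label{eq:parameters}
  K:=\lceil N^{1/10}\rceil,
  \qquad
  m:=N+1-\lceil N^{3/4}\rceil,
  \qquad
  s_i:=N^{-i/(2d)}.
\end{equation}
The usual conformal e-predictor is also the reciprocal of a mean waiting time
(Sect.~\ref{subsec:waiting}).
Let us call a quantity \emph{negligible} if it is $O(N^{-r})$ for every $r$.

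\begin{theorem}\label{thm:e}
  The e-predictor \eqref{eq:F} is valid for every $N$.
  If there is $\kappa$-overlap and $p\ge p_0>0$,
  then $1-\E(p/F)$ is negligible and
  \begin{equation}\label{eq:upper}
    R_N\le\frac{H_N+o(1)}{2p^2N}.
  \end{equation}
  Both statements are uniform over the strategies, mechanisms, and sets $S$
  satisfying these two conditions.
\end{theorem}

\begin{proof}[Proof of validity]
  Let $T^*$ be defined as $T$ but from the completed histories.
  Then $T\le T^*$, and so Lemma~\ref{lem:trial} gives
  \begin{equation}\label{eq:valid}
    \E\frac pF=p\,\E T\le p\,\E T^*=p\sum_{k=0}^K(1-p)^k=1-(1-p)^{K+1}.
  \end{equation}
  The right-hand side is at most 1.
\end{proof}

The argument of \cite[Corollary~2]{VW1} now applies under the strong interpretation.

\begin{corollary}
  Suppose the label space is countable, and let $F_y$ be \eqref{eq:F} for $S=\{y\}$.
  For every probability measure $Q$ on the labels and every strategy,
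  $Q(\{Y_{N+1}\})/F_{Y_{N+1}}$ is an e-variable.
\end{corollary}

\begin{proof}
  Its expectation is $\sum_yQ(\{y\})\,\E(\mu(Y=y)/F_y)\le1$.
\end{proof}

\begin{remark}
  Validity holds for any parameters fixed in advance.
  It also survives replacing $\E(T\mid\data)$
  by the average of $T$ over any fixed number of runs of the trial.
  Each run is a single pass through the data.
\end{remark}

\section{Real-valued labels}
\label{sec:p}

By Lemma~\ref{lem:trial}, we could apply ordinary conformal prediction
to the recruits of one trial, giving the label $\infty$ to the unfinished ones.
This is valid but uses only a small part of the data.
Averaging over runs, which is harmless for e-values,
does not in general preserve the validity of p-values.
Instead, we let the e-predictor do most of the work
and use two short trials to locate the threshold.

Put $L:=\lceil N^{9/10}\rceil$, $K':=\lceil N^{3/4}\rceil$, and $\delta:=N^{-1/3}$.
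If $N\le2L$ or $\epsilon+\delta\ge1$, output $\hat q:=\infty$.
Otherwise proceed as follows,
where a \emph{short trial} is a virtual trial on $L$ rounds
with $K'$ recruits, $m=1$, and all $s_i=1$.
\begin{enumerate}
\item
  Run a short trial on the first $L$ rounds.
  Let $a$ be the $\lceil(\epsilon+\delta)K'\rceil$th largest label,
  or $a:=0$ if some recruit is unfinished.
\item
  Compute \eqref{eq:F} for the set $(a,\infty)$ from the next $N':=N-2L$ rounds,
  and put $\lambda:=\min(\epsilon/F,1)$.
\item
  Run a short trial on the last $L$ rounds.
  If some recruit is unfinished, output $\hat q:=\infty$.
  Otherwise let $y_1\ge\dots\ge y_M$ be the labels exceeding $a$,
  and put $y_0:=\infty$ and $y_{M+1}:=a$.
  Output $\hat q:=y_I$, where $I:=\lfloor\lambda(M+1)+\xi\rfloor$
  and $\xi$ is an independent uniform draw from $[0,1)$.
\end{enumerate}
Step 3 is conformal prediction within $(a,\infty)$ at the data-dependent level $\lambda$.
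The principle behind it, dividing a p-value by an e-value, is that of \cite{IWR}.

\begin{theorem}\label{thm:p}
  For every $N$, all mechanisms, and every strategy,
  $\P(Y_{N+1}>\hat q)\le\epsilon$.
  If there is $\kappa$-overlap and $Y$ has no atoms under $\mu$,
  then $\epsilon-\P(Y_{N+1}>\hat q)$ is negligible and
  \begin{equation}\label{eq:mse}
    \E\bigl(\mu(Y>\hat q)-\epsilon\bigr)^2\le\frac{H_N+o(1)}{N},
  \end{equation}
  uniformly over such strategies and mechanisms.
  In particular, \eqref{eq:upper} holds.
\end{theorem}

\begin{proof}[Proof of validity]
  Put $b:=\mu(Y>a)$,
  and let $\GGG$ be generated by the rounds and random choices of steps 1 and 2.
  Let $q^*\le\hat q$ be the threshold that step 3 would produce from the completed histories.
  We claim that
  \begin{equation}\label{eq:conditional}
    \E\bigl(\mu(Y>q^*)\mid\GGG\bigr)\le b\lambda,
  \end{equation}
  with equality if $Y$ has no atoms.
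  This is clear for $b=0$, since $q^*\ge a$.
  For $b>0$, Lemma~\ref{lem:trial} shows that, given $\GGG$, $M$, and $\xi$,
  the completed labels exceeding $a$ are, before sorting, IID from $\mu(\cdot\mid Y>a)$.
  By exchangeability, another draw from this distribution exceeds $y_I$
  with probability at most $I/(M+1)$, with equality if there are no atoms.
  The mean of $I/(M+1)$ over $\xi$ is $\lambda$, which gives \eqref{eq:conditional}.
  Finally, $b\lambda\le\epsilon b/F$,
  and $\E(b/F)\le1$ by Theorem~\ref{thm:e} applied conditionally on step 1.
\end{proof}

\begin{remark}
  The label can be any fixed nonconformity score.
  In the triangle, the score $|Y-\hat y(Z)|$ gives the prediction intervals
  $\hat y(z)\pm\hat q$ for the outcome under $X:=x$.
\end{remark}

\section{No improvement on the harmonic mean}
\label{sec:lower}

Fix mechanisms with $p>0$ (and with no atoms in the case of threshold predictors).
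A \emph{policy} is a randomized rule for choosing the treatments
from the earlier variables of the same round.
Fix a finite set $\Pi$ of policies,
under each of which every $c\in\mathbf{C}$ has a positive probability.
Fix also $t_1,\dots,t_J>0$ summing to 1,
and split the rounds into $J$ consecutive \emph{stages} of lengths $t_jN+O(1)$.

A \emph{batched strategy} selects the policy for each stage from $\Pi$
as an arbitrary measurable function, possibly depending on $N$, of the earlier stages.
A \emph{schedule} $\sigma=(\sigma_1,\dots,\sigma_J)\in\Pi^J$
is a batched strategy whose policies are fixed in advance.
If $\varrho_j(c)$ is the probability of $c$ under $\sigma_j$, then under $\sigma$
\begin{equation}\label{eq:harmonic}
  H_N\to H(\sigma):=\sum_c\|\psi_c\|^2\sum_{j=1}^J\frac{t_j}{\varrho_j(c)}.
\end{equation}
Let $\sigma^{(j)}:=(\sigma_1,\dots,\sigma_j,\sigma_j,\dots,\sigma_j)$
be $\sigma$ frozen at stage $j$.
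We are interested in the converse of \eqref{eq:upper},
\begin{equation}\label{eq:lower}
  R_N\ge\frac{H_N-o(1)}{2p^2N}.
\end{equation}

\begin{theorem}\label{thm:lower}
  Consider any sequence, indexed by $N$,
  of valid e-predictors for $S$ or of valid threshold predictors at level $\epsilon$.
  \begin{enumerate}
  \item[(a)]
    If \eqref{eq:upper} holds under $\sigma^{(1)},\dots,\sigma^{(J-1)}$,
    then \eqref{eq:lower} holds under $\sigma$.
  \item[(b)]
    If \eqref{eq:upper} holds under every schedule,
    then \eqref{eq:lower} holds under every batched strategy.
  \item[(c)]
    In the triangle, let $J=2$ and let $\sigma$ be such that
    $\varrho_1(c)\ne\varrho_2(c)$ for some cell with $\|\psi_c\|>0$.
    If the predictors do not depend on the order of the rounds,
    then the larger of the values of $NR_N$ under $\sigma$ and under $\sigma^{(1)}$
    tends to $\infty$.
  \end{enumerate}
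\end{theorem}

For $J=1$, part (a) has no premise.
So on IID data our predictors have the smallest possible regret to first order,
at every choice of the mechanisms as above.
For $J=2$, it says that a valid predictor that is efficient on IID data
must pay \eqref{eq:harmonic} when the policy is changed once.
By (b), our predictors attain \eqref{eq:upper} with equality under batched strategies,
and a valid predictor that does better under one of them
must do worse under some schedule.
By (c), no adjustment of the counts used in \cite{VW1} could give Theorem~\ref{thm:e}.

Schedules do not look at earlier outcomes,
so these costs come only from the requirement of validity under strategies that do.
For a given design, the efficiency bound for estimation
is governed by the arithmetic mean of the propensities \cite{KSU,LS}.
In Sect.~\ref{subsec:oblivious} we check that, in the triangle,
an e-predictor that is only required to be valid under strategies ignoring the outcomes
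can achieve \eqref{eq:upper} with $H_N$ replaced by
\begin{equation}\label{eq:arithmetic}
  \sum_c\frac{\|\psi_c\|^2}{\sum_jt_j\varrho_j(c)}.
\end{equation}
For example, if $Z$ is trivial and the propensity changes from $0.1$ to $0.9$ halfway,
\eqref{eq:harmonic} exceeds \eqref{eq:arithmetic} by a factor of $25/9$.

\section{Conclusion}

Finite-sample valid prediction of interventions
does not require a stable, or known, mechanism for the treatments.
Protection against all strategies is free to first order when the data happens to be IID,
and for batched strategies its cost is given by \eqref{eq:H}.

Several questions remain.
Our efficiency results are asymptotic, with the domains and $\kappa$ fixed,
and we have not optimized the exponents;
good parameters for moderate $N$ or for vanishing propensities are still to be found.
We do not claim that \eqref{eq:upper} is tight for strategies that are not batched.
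Finally, with hidden confounders, as in the front-door criterion,
the observed conditional distributions need not be stable when the strategy changes,
and Lemma~\ref{lem:trial} does not apply.

\appendix
\section{Connections with conformal e-prediction}

\subsection{Counts as waiting times}
\label{subsec:waiting}

If $y$ occurs $k$ times among $N$ IID labels,
conformal e-prediction \cite{Vovk} uses $F_y=(k+1)/(N+1)$.
Read the labels in a uniformly random order,
and let $T$ be the position of the first $y$ (or $N+1$ if $k=0$).
The $k$ copies of $y$ cut the other $N-k$ labels into $k+1$ exchangeable runs,
so the mean of $T$ is $1+(N-k)/(k+1)=1/F_y$.
Thus \eqref{eq:F} is the same construction
with a virtual trial in place of the random order.
The use of waiting times for estimating frequencies goes back to Haldane \cite{Haldane}.

\subsection{Failure of the count-based estimate}
\label{subsec:failure}

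For trivial $Z$, the estimate of \cite{VW1} is $F_y=(k+1)/(n+1)$,
where $n$ is the number of rounds with $X=x$ and $k$ of them have $Y=y$.
Let $p_y=1/2$.
Use $x$ in the first two rounds.
If neither outcome is $y$, never use $x$ again, and otherwise always use it.
With probability $1/4$ we get $p_y/F_y=3/2$,
and otherwise $p_y/F_y\to1$ a.s.
By Fatou's lemma, $\liminf_N\E(p_y/F_y)\ge9/8$.
This is an instance of the bias of adaptively collected means \cite{Nie}.

\subsection{Strategies ignoring the outcomes}
\label{subsec:oblivious}

This subsection relies on Sect.~\ref{subsec:proof-e}.
In the triangle, let $1/F'$ be the average of $1/F$
over all permutations of the outcomes within the cells.
Under a strategy ignoring the outcomes,
$1/F'$ is the conditional expectation of $1/F$
given all $(X_n,Z_n)$ and the multiset of outcomes in each cell.
Hence $\E(p/F')=\E(p/F)\le1$.

Under a schedule, take this conditional expectation
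in \eqref{eq:martingale} and \eqref{eq:expansion}.
The weights depend only on the $(X_n,Z_n)$.
So the contribution of the cell of level 1 to $\tilde p-p$ is unchanged.
That of $c=c(z)$ becomes $\hat P_z$ times the average of $\psi_z(Y_n)$
over the $N_c$ occurrences of $c$,
where $\hat P_z$ is the probability, given the data, that recruit 1 finishes with $Z=z$.
These contributions are orthogonal.
We have $\hat P_z\to\P(Z=z)$ in probability,
by Lemma~\ref{lem:finish} and by Lemma~\ref{lem:variance} for the label $Z$.
Also $N_c/N\to\sum_jt_j\varrho_j(c)$, with exponentially small deviation probabilities.
So $N$ times the second moment of the contribution of $c$
tends to $\|\psi_c\|^2/\sum_jt_j\varrho_j(c)$.
The end of the proof of Theorem~\ref{thm:e} now gives \eqref{eq:arithmetic}.

\section{Remaining proofs}
\label{app:proofs}

We write $\|\zeta\|_r$ for the $L^r$ norm of a random variable,
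and $\zeta=O_*(\alpha_N)$ means that $\|\zeta\|_r=O(\alpha_N)$ for every $r\ge1$.
In Sects.~\ref{subsec:proof-e} and~\ref{subsec:proof-p} we assume $\kappa$-overlap,
and the implied constants depend only on the graph, the sizes of the finite domains,
$\kappa$, $r$, and $p_0$ or $\epsilon$.

The functions $\psi_h$ and $\psi_c$ have mean zero under the corresponding mechanism
and are bounded by 1 in absolute value.
Write $\psi_c^S$ when $S$ varies.
For any two sets of labels,
\begin{equation}\label{eq:continuity}
  \sum_c\|\psi^S_c-\psi^{S'}_c\|^2
  \le\sum_{|h|<d}\mu(h)\|\psi^S_h-\psi^{S'}_h\|^2
  \le\mu(Y\in S\mathbin{\triangle}S').
\end{equation}
The first inequality is Cauchy--Schwarz.
The second holds because, by the orthogonality of martingale increments,
the middle sum is the variance of $1_{\{Y\in S\}}-1_{\{Y\in S'\}}$ under $\mu$.
Taking $S'$ empty gives $H_N\le1/\kappa$.

\subsection{Efficiency in Theorem~\ref{thm:e}}
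\label{subsec:proof-e}

\begin{lemma}\label{lem:finish}
  In the trial with parameters \eqref{eq:parameters}, and in a short trial,
  the probability that some recruit is unfinished is negligible.
\end{lemma}

\begin{proof}
  Let $\ell$ be the number of rounds after the entry period and let $s:=\min_is_i$.
  In each of these rounds, the lowest-numbered recruit with an incomplete history (if any)
  advances with conditional probability at least $\kappa s$.
  After $dK$ advances all histories are complete.
  So the probability in question is at most $\P(\mathrm{Bin}(\ell,\kappa s)<dK)$.
  By Chernoff's bound this is at most $e^{-\kappa s\ell/8}$ once $\kappa s\ell\ge2dK$.
  The orders of $s\ell$ and of the number of recruits are $N^{1/4}$ and $N^{1/10}$
  in the first case, and $N^{9/10}$ and $N^{3/4}$ in the second.
\end{proof}

For the rest of this subsection we use \eqref{eq:parameters}.
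Recruit 1 is never affected by the others.
For an incomplete history $h$, let $B_n(h)$ be $m$ times the probability, given the data,
that at the start of round $n$ recruit 1 has entered and has history $h$.
Define the \emph{weights} $w_n(h):=s_{|h|+1}B_n(h)$.
They are $\FFF_{n-1}$-measurable.
We have $B_1(h)=1_{\{h=\varnothing\}}$ and
\begin{equation}\label{eq:recursion}
  B_{n+1}(h)=B_n(h)-A_n(c(h))w_n(h)+\iota_n(h),
\end{equation}
where the inflow is
\[
  \iota_n(\varnothing):=1_{\{n<m\}},
  \qquad
  \iota_n(h,v):=A_n(c(h))\,w_n(h)\,1_{\{V_n(c(h))=v\}}.
\]
Predictable weights built by a related recursion
are used in \cite{Deshpande} to debias least squares.

\begin{lemma}\label{lem:moments}
  For all $n$, $h$, and $r\ge1$, we have $\|w_n(h)\|_r\le(r/\kappa)^{|h|+1}$.
\end{lemma}

\begin{proof}
  Put $s:=s_{|h|+1}$ and $A:=A_n(c(h))$.
  By \eqref{eq:recursion}, $w_{n+1}(h)=(1-sA)w_n(h)+s\iota_n(h)$.
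  Since $\E((1-sA)^r\mid\FFF_{n-1})\le1-\kappa s\le(1-\kappa s/r)^r$,
  \[
    \|w_{n+1}(h)\|_r\le(1-\kappa s/r)\|w_n(h)\|_r+s\|\iota_n(h)\|_r.
  \]
  By induction on $|h|$ we may assume $\|\iota_n(h)\|_r\le(r/\kappa)^{|h|}$ for all $n$.
  The claim then follows by induction on $n$, starting from $w_1(h)\le1$.
\end{proof}

Let $\tilde p$ be the expectation, given the data,
of $g$ at the history of recruit 1 after round $N$.
Summing the increments of $g$ along this history gives
\begin{equation}\label{eq:martingale}
  \tilde p-p=\frac1m\sum_{n=1}^N\sum_cA_n(c)\,u^c_n(V_n(c)),
  \qquad
  u^c_n:=\sum_{h:c(h)=c}w_n(h)\psi_h.
\end{equation}
The next lemma is the key step.
The functions $u^c_n$ need not be close
to their oracle counterparts $\psi_c/\rho_n(c)$ in \eqref{eq:D},
since the strategy may change in every round.
Nevertheless their total variance is asymptotically no larger.

\begin{lemma}\label{lem:variance}
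  We have $\tilde p-p=O_*(N^{-1/2})$ and $\E(\tilde p-p)^2\le(H_N+o(1))/N$.
\end{lemma}

\begin{proof}
  Grouped by round and level, the terms of \eqref{eq:martingale} are martingale differences,
  and each is $O_*(1)$ by Lemma~\ref{lem:moments}.
  The first claim follows from Burkholder's inequality \cite{Burkholder},
  which together with Minkowski's gives
  $\|\sum_k\zeta_k\|_r^2\le C_r\sum_k\|\zeta_k\|_r^2$
  for martingale differences $\zeta_k$ and $r\ge2$.
  Only one cell of each level occurs in a round, so
  \[
    m^2\,\E(\tilde p-p)^2=\sum_c\sum_{n=1}^N\E\bigl(\rho_n(c)\|u^c_n\|^2\bigr).
  \]
  Fix a cell $c$ of level $i$,
  and abbreviate $u_n:=u^c_n$, $\rho_n:=\rho_n(c)$, and $\gamma:=N^{-1/(2d)}$.
  Since $m/N\to1$ and $H_N\le1/\kappa$, it suffices to prove
  \begin{equation}\label{eq:energy}
    \sum_{n=1}^N\E\bigl(\rho_n\|u_n\|^2\bigr)
    \le\|\psi_c\|^2\sum_{n=1}^N\E\frac1{\rho_n}+O(\gamma N).
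  \end{equation}

  Define the following elements of $L^2(P_c)$:
  \[
    \Psi(h):=\sum_{h':c(h')=c}\mu(h'\mid h)\psi_{h'}
    \quad(|h|<i),
    \qquad
    W_n:=\sum_{|h|<i}B_n(h)\Psi(h).
  \]
  Then $\|\Psi(h)\|\le1$ and $\Psi(\varnothing)=\psi_c$.
  For $|h|=i-1$, $\Psi(h)$ is $\psi_h$ if $c(h)=c$ and is 0 otherwise.
  For $|h|<i-1$, $\Psi(h)$ is the mean of $\Psi(h,v)$ over $v\sim P_{c(h)}$,
  and $s_iB_n(h)\le\gamma w_n(h)$.
  Lemma~\ref{lem:moments} therefore gives
  \begin{equation}\label{eq:scales}
    \|s_iW_n-u_n\|=O_*(\gamma).
  \end{equation}
  By \eqref{eq:recursion}, the increment $\Delta_n:=W_{n+1}-W_n$ equals
  \[
    1_{\{n<m\}}\psi_c-A_n(c)u_n
    +\sum_{|h|<i-1}A_n(c(h))\,w_n(h)\bigl(\Psi(h,V_n(c(h)))-\Psi(h)\bigr).
  \]
  Hence $\|\Delta_n\|=O_*(1)$ and
  $\E(\Delta_n\mid\FFF_{n-1})=1_{\{n<m\}}\psi_c-\rho_nu_n$.
  Now sum the identities
  $\|W_{n+1}\|^2=\|W_n\|^2+2\langle W_n,\Delta_n\rangle+\|\Delta_n\|^2$.
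  Using $\|W_1\|\le1$, $s_i\le\gamma$, and then \eqref{eq:scales}, we obtain
  \begin{align*}
    0\le s_i\,\E\|W_{N+1}\|^2
    &=2\sum_{n=1}^N\E\bigl\langle s_iW_n,\,1_{\{n<m\}}\psi_c-\rho_nu_n\bigr\rangle+O(\gamma N)\\
    &\le2\sum_{n=1}^N\E\bigl(\|u_n\|\,\|\psi_c\|-\rho_n\|u_n\|^2\bigr)+O(\gamma N).
  \end{align*}
  Since $2\|u_n\|\,\|\psi_c\|\le\rho_n\|u_n\|^2+\|\psi_c\|^2/\rho_n$,
  this implies \eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:expansion}
  If $p\ge p_0$ and $U=p/F$, then $1-\E U$ is negligible and
  \begin{equation}\label{eq:expansion}
    U-1=-\frac{\tilde p-p}{p}+O_*(N^{-7/10}).
  \end{equation}
  Consequently, $U-1=O_*(N^{-1/2})$ and $\E(U-1)^2\le(H_N+o(1))/(p^2N)$.
\end{lemma}

\begin{proof}
  We have $0\le T^*-T\le K$, and $T^*=T$ when all recruits finish.
  So the first claim follows from \eqref{eq:valid} and Lemma~\ref{lem:finish}.

  Consider the \emph{free} trial, driven by the same random numbers,
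  in which all volunteers for an occurring cell append the observed value.
  Given the data, its recruits are independent copies of recruit 1.
  So its mean waiting time given the data is $\Gamma(\hat p)$, where
  $\Gamma(u):=\sum_{k=0}^K(1-u)^k$
  and $\hat p$ is the probability, given the data,
  that recruit 1 is unfinished or has its label in $S$.
  The two trials coincide unless two recruits of the free trial
  append the same observation.
  Given the data, this has probability at most
  \[
    K^2\sum_{n=1}^N\sum_c\biggl(\frac1m\sum_{h:c(h)=c}w_n(h)\biggr)^2=O_*(K^2/N).
  \]
  Therefore $1/F=\Gamma(\hat p)+O_*(K^3/N)$.

  The difference $|\hat p-\tilde p|$ is at most the probability, given the data,
  that recruit 1 is unfinished, so its $L^r$ norms are negligible.
  On $[0,1]$ we have $|\Gamma'|\le K^2$ and $|\Gamma''|\le K^3$.
  Taylor's formula and Lemma~\ref{lem:variance} give
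  \[
    1/F=\Gamma(p)+\Gamma'(p)(\tilde p-p)+O_*(K^3/N).
  \]
  Both $\Gamma(p)-1/p$ and $\Gamma'(p)+1/p^2$ are negligible for $p\ge p_0$,
  which proves \eqref{eq:expansion}.
  The last claim follows from Lemma~\ref{lem:variance}.
\end{proof}

To finish the proof of Theorem~\ref{thm:e}, notice that $T\ge1$ implies $U\ge p_0$.
For $u\ge p_0$, Taylor's formula gives
$u-1-\ln u\le(u-1)^2/2+|u-1|^3/(3p_0^3)$.
Substituting this into \eqref{eq:regret} and applying Lemma~\ref{lem:expansion}
gives \eqref{eq:upper}.
\qed

\subsection{Efficiency in Theorem~\ref{thm:p}}
\label{subsec:proof-p}

We keep the notation $b$, $q^*$, and $\GGG$ from Sect.~\ref{sec:p},
and put $U_0:=b/F$.
Since $U\le1/\epsilon$ and $U_0\le N+1$,
events of negligible probability make negligible contributions to all expectations below.
In particular, Lemma~\ref{lem:finish} lets us replace $\hat q$ by $q^*$.

If step 1 used the completed histories,
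$b$ would be the $\lceil(\epsilon+\delta)K'\rceil$th smallest
of $K'$ independent uniform variables.
Since $\delta^2K'\ge N^{1/12}$,
Hoeffding's inequality and Lemma~\ref{lem:finish} show that
$E_1:=\{|b-\epsilon-\delta|\le\delta/2\}$ fails with negligible probability.
On $E_1$ we can apply Lemma~\ref{lem:expansion}, with $p_0=\epsilon$,
conditionally on step 1.
Thus $1-\E U_0$ is negligible.
By Markov's inequality for high moments,
$E_2:=\{|U_0-1|\le\delta/2\}$ also fails with negligible probability.
On $E_1\cap E_2$ we have $\epsilon/F=\epsilon U_0/b\le1$, and so
\[
  b\lambda=\epsilon U_0,
  \qquad
  1-\lambda=O(\delta).
\]
By the equality in \eqref{eq:conditional},
the conditional mean of $\mu(Y>q^*)$ given $\GGG$ is then $\epsilon U_0$.
Hence $\epsilon-\P(Y_{N+1}>\hat q)$ is negligible.

Given $\GGG$, $M$, and $I$, the ratio $\mu(Y>q^*)/b$
is the $I$th smallest of $M$ independent uniform variables
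(it is 0 for $I=0$ and 1 for $I=M+1$).
Its mean is $\nu:=I/(M+1)$ and its variance is $\nu(1-\nu)/(M+2)$.
Moreover, $\E(\nu\mid\GGG,M)=\lambda$ and $|\nu-\lambda|\le1/(M+1)$.
Given $\GGG$, the count $M$ is $\mathrm{Bin}(K',b)$.
So on $E_1\cap E_2$
\[
  \Var\bigl(\mu(Y>q^*)\mid\GGG\bigr)
  \le\E\biggl(\frac{1-\lambda}{M+1}+\frac{1}{(M+1)^2}\biggm|\GGG\biggr)
  =O\biggl(\frac{\delta}{K'}+\frac1{K'^2}\biggr)
  =o(1/N).
\]
The left-hand side of \eqref{eq:mse} is therefore at most
$\epsilon^2\,\E(1_{E_1}(U_0-1)^2)+o(1/N)$.
By Lemma~\ref{lem:expansion}, this is at most
\[
  \frac{1}{N'}\,
  \E\biggl(1_{E_1}\frac{\epsilon^2}{b^2}
    \sum_c\bigl\|\psi_c^{(a,\infty)}\bigr\|^2
    \frac1{N'}\sum_{n=L+1}^{N-L}\frac1{\rho_n(c)}\biggr)+o(1/N).
\]
On $E_1$ we have $b\ge\epsilon$ and, by \eqref{eq:continuity},
$\|\psi_c^{(a,\infty)}-\psi_c\|^2\le b-\epsilon=O(\delta)$.
Since $N'/N\to1$ and $\rho_n(c)\ge\kappa$, we obtain \eqref{eq:mse}.
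\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All arguments below also apply along subsequences.
Put $\eta:=N^{-1/4}$ and split $\sqrt N(U-1)=G+G'$, where
\[
  G:=\sqrt N(U-1)1_{\{|U-1|\le\eta\}}.
\]
By validity, both terms of \eqref{eq:regret} are nonnegative.
Since $\phi(u)\sim(u-1)^2/2$ as $u\to1$, under every strategy
\begin{equation}\label{eq:G}
  \E G^2\le(2+o(1))NR_N.
\end{equation}
By convexity, $\phi(u)\ge\eta|u-1|/3$ for $|u-1|>\eta$ and large $N$.
Also $\phi(u)\ge(u-1)^2/2$ for $u\le1$.
So, whenever $R_N=O(1/N)$,
\begin{equation}\label{eq:tails}
  \|G\|_2=O(1),
  \qquad
  \|G'\|_1\to0,
  \qquad
  \E G\to0,
  \qquad
  \|G'_-\|_{3/2}\to0.
\end{equation}
The last relation, for the negative part of $G'$,
follows by interpolation from $\|G'_-\|_1\to0$ and $\|G'_-\|_2=O(1)$.

Call a schedule \emph{good} if $R_N=O(1/N)$ under it.
Put
\[
  D_{jc}:=\frac1{\sqrt N}\sum_{n\text{ in stage }j}A_n(c)\psi_c(V_n(c)),
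  \qquad
  \beta_{jc}(\sigma):=-p\,\E_\sigma(GD_{jc}).
\]
Under a schedule the rounds are independent.
The $D_{jc}$ are orthogonal and bounded in $L^4$,
$\E D_{jc}^2\to t_j\varrho_j(c)\|\psi_c\|^2$,
and $D=\sum_{j,c}D_{jc}/\varrho_j(c)$.
The number $\beta_{jc}$ measures how much the predictor relies on cell $c$ in stage $j$.
Validity under nearby mechanisms fixes the total over the stages,
as in the Cram\'er--Rao inequality.
Validity under adaptive strategies prevents the share of a stage
from depending on later policies.
These are the next two lemmas.

\begin{lemma}\label{lem:total}
  For a good schedule $\sigma$ and every $c$,
  we have $\sum_j\beta_{jc}(\sigma)\to\|\psi_c\|^2$.
\end{lemma}

\begin{proof}
  Fix $\theta\in[-1,1]$ and replace $P_c$ by $(1+\theta\psi_c/\sqrt N)P_c$.
  The likelihood ratio of the data is
  \[
    \Lambda:=\prod_{n=1}^N\bigl(1+\theta A_n(c)\psi_c(V_n(c))/\sqrt N\bigr).
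  \]
  Its factors are independent, have mean 1, and are within $|\theta|/\sqrt N$ of 1.
  Hence $\E\Lambda^3\le e^4$ and, expanding the product,
  \begin{equation}\label{eq:Lambda}
    \E\Bigl(\Lambda-1-\theta\sum_jD_{jc}\Bigr)^2\le e^{\theta^2}-1-\theta^2\le\theta^4.
  \end{equation}
  A history meets $c$ at most once.
  So, for every set $S'$, the replacement increases $\mu(Y\in S')$
  by exactly $\theta\langle\psi_c^{S'},\psi_c\rangle/\sqrt N$.
  We claim that validity under the new mechanisms gives
  \begin{equation}\label{eq:tilted}
    \sqrt N\,\E\bigl(\Lambda(U-1)\bigr)\le-\theta\|\psi_c\|^2/p+o(1).
  \end{equation}
  For an e-predictor, validity reads
  $\E(\Lambda U)\le p/(p+\theta\|\psi_c\|^2/\sqrt N)$, which implies \eqref{eq:tilted}.
  For a threshold predictor it reads
  \[
    \E(\Lambda U)
    +\frac{\theta}{p\sqrt N}\,\E\bigl(\Lambda\langle\psi_c^{(\hat q,\infty)},\psi_c\rangle\bigr)\le1.
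  \]
  The last expectation tends to $\|\psi_c\|^2$ by Cauchy--Schwarz,
  because \eqref{eq:continuity} gives
  $\E\|\psi_c^{(\hat q,\infty)}-\psi_c\|^2\le\epsilon\,\E|U-1|\to0$.
  So \eqref{eq:tilted} holds in this case too.

  By H\"older's inequality and \eqref{eq:tails}, $\E(\Lambda G')\ge-o(1)$.
  By \eqref{eq:tails} and \eqref{eq:Lambda},
  $\E(\Lambda G)\ge\theta\sum_j\E(GD_{jc})-C\theta^2-o(1)$,
  where $C$ does not depend on $\theta$.
  Thus \eqref{eq:tilted} implies
  \[
    \theta\Bigl(\|\psi_c\|^2-\sum_j\beta_{jc}(\sigma)\Bigr)\le pC\theta^2+o(1).
  \]
  It remains to let $N\to\infty$ and then $\theta\to0$ from both sides.
\end{proof}

\begin{lemma}\label{lem:switch}
  If good schedules $\sigma$ and $\sigma'$ agree on the first $j$ stages,
  then $\beta_{lc}(\sigma)-\beta_{lc}(\sigma')\to0$ for all $l\le j$ and all $c$.
\end{lemma}

\begin{proof}
  Let $\bar U$ and $\bar U'$ be the conditional expectations of $U$
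  given the first $j$ stages, under $\sigma$ and under $\sigma'$.
  Consider the strategy that follows both schedules for $j$ stages
  and then continues with $\sigma$ if $\bar U\ge\bar U'$ and with $\sigma'$ otherwise.
  Validity under it means $\E\max(\bar U,\bar U')\le1$.
  Therefore
  \[
    \E|\bar U-\bar U'|
    =2\,\E\max(\bar U,\bar U')-\E\bar U-\E\bar U'
    \le(1-\E_\sigma U)+(1-\E_{\sigma'}U)=O(1/N).
  \]
  By \eqref{eq:tails}, the difference of the two conditional expectations of $G$
  tends to 0 in $L^1$ and is bounded in $L^2$.
  So it tends to 0 in $L^{4/3}$.
  The claim follows, since $D_{lc}$ is determined by the first $j$ stages
  and is bounded in $L^4$.
\end{proof}

\begin{proof}[Proof of part (a)]
  Suppose that $\sigma^{(j)}$ is good and that
  \begin{equation}\label{eq:induction}
    \beta_{lc}(\sigma^{(j)})\to t_l\|\psi_c\|^2
    \quad\text{for all $l<j$ and all $c$}.
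  \end{equation}
  By Lemma~\ref{lem:total},
  $\sum_{l\ge j}\beta_{lc}(\sigma^{(j)})\to\|\psi_c\|^2\sum_{l\ge j}t_l$.
  Under $\sigma^{(j)}$ the probabilities $\varrho_l(c)$ are the same for all $l\ge j$, so
  \[
    -p\,\E(GD)=\sum_{l,c}\frac{\beta_{lc}(\sigma^{(j)})}{\varrho_l(c)}\to H(\sigma^{(j)}).
  \]
  As $\E D^2=H_N\to H(\sigma^{(j)})$, we obtain, still under $\sigma^{(j)}$,
  \begin{equation}\label{eq:Pythagoras}
    0\le\E(pG+D)^2=p^2\,\E G^2-H_N+o(1).
  \end{equation}
  Together with \eqref{eq:G}, this proves \eqref{eq:lower} under $\sigma^{(j)}$.

  If \eqref{eq:upper} also holds under $\sigma^{(j)}$,
  then \eqref{eq:G} and \eqref{eq:Pythagoras} give $\E(pG+D)^2\to0$.
  Hence $\beta_{lc}(\sigma^{(j)})=\E(DD_{lc})+o(1)\to t_l\|\psi_c\|^2$ for every $l$.
  By Lemma~\ref{lem:switch}, \eqref{eq:induction} then holds for $j+1$,
  provided $\sigma^{(j+1)}$ is good.

  For $j=1$, \eqref{eq:induction} is vacuous.
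  The schedules $\sigma^{(1)},\dots,\sigma^{(J-1)}$ satisfy \eqref{eq:upper},
  and so are good.
  If \eqref{eq:lower} failed under $\sigma=\sigma^{(J)}$,
  there would be a subsequence along which $2p^2NR_N$ has a limit less than $H(\sigma)$.
  Along it $\sigma$ is good, so the induction reaches $j=J$ and gives a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
  The same induction now gives $\E_\sigma(pG+D)^2\to0$ for every schedule $\sigma$.
  Let $\hat\sigma$ be the sequence of policies selected by a batched strategy;
  it is a function of the data.
  On the event $\{\hat\sigma=\sigma\}$,
  the distribution of the data and the definition of $D$ are the same as under $\sigma$.
  Hence, under the batched strategy,
  \[
    \E(pG+D)^2\le\sum_{\sigma\in\Pi^J}\E_\sigma(pG+D)^2\to0.
  \]
  Since $\E D^2=H_N$ is bounded, $p^2\,\E G^2=H_N+o(1)$,
  and \eqref{eq:G} gives \eqref{eq:lower}.
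\end{proof}

\begin{proof}[Proof of part (c)]
  If the claim is false, both $\sigma$ and $\sigma^{(1)}$ are good along a subsequence.
  The cell $c$ has level 2, since the cell of level 1 occurs in every round.
  Let $N_j$ be the number of occurrences of $c$ in stage $j$.
  Under a schedule, given all $(X_n,Z_n)$, the outcomes are independent,
  those in $c$ are identically distributed,
  and $G$ is a symmetric function of the latter.
  Therefore, with $0/0:=0$,
  \[
    \E(GD_{1c})=\E\biggl(\frac{N_1}{N_1+N_2}\,G\,(D_{1c}+D_{2c})\biggr).
  \]
  The fraction is bounded and converges in probability,
  and $G(D_{1c}+D_{2c})$ is bounded in $L^{4/3}$.
  So Lemma~\ref{lem:total} gives
  \[
    \beta_{1c}(\sigma)\to\frac{t_1\varrho_1(c)}{t_1\varrho_1(c)+t_2\varrho_2(c)}\,\|\psi_c\|^2,
    \qquad
    \beta_{1c}(\sigma^{(1)})\to t_1\|\psi_c\|^2.
  \]
  These limits differ, which contradicts Lemma~\ref{lem:switch}.
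\end{proof}

\end{document}
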